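# Optimal Estimation Complexity of Statistical Query Algorithms for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the expectation of a bounded, not necessarily Lipschitz, random convex function over a convex body $K\subset\mathbb R^d$ by statistical queries. Feldman, Guzmán and Vempala placed the estimation complexity of this problem between $d/\varepsilon^2$ and $d^2/\varepsilon^2$ and asked for the gap to be closed. We determine it up to logarithmic factors. With the variance-sensitive oracle VSTAT, it is $d/\varepsilon^2$ when $K$ is known and $d^2/\varepsilon+d/\varepsilon^2$ when $K$ is given by a membership oracle. With the fixed-tolerance oracle STAT, tolerance $\varepsilon/d$ is optimal in the membership model, and tolerance $\varepsilon/\sqrt d$ is insufficient even for known $K$. The algorithms rest on two mean estimators whose errors, though possibly large, cannot invalidate a cutting plane.

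## 1 Introduction

A statistical query (SQ) algorithm [Kea98, FGRVX17] sees its input distribution only through approximate expectations of functions that it chooses. Its *query complexity* counts these expectations. Its *estimation complexity* measures the accuracy it demands, expressed as the number of samples that would be needed to answer one query.

We consider stochastic convex optimization in this model. We are given a convex body $K\subset\mathbb R^d$ and a loss $f:K\times\mathcal W\to[-1,1]$ that is convex in its first argument. For an unknown distribution $D$ on $\mathcal W$, the objective is
$$F(x)=\mathbb E_{w\sim D}[f(x,w)],$$
and we seek an *$\varepsilon$-optimal* point, that is, $x\in K$ with $F(x)\le\min_KF+\varepsilon$.

Feldman, Guzmán and Vempala [FGV21, §1.4] solve every such problem with queries of tolerance $\Omega(\varepsilon/d)$, hence with estimation complexity $O(d^2/\varepsilon^2)$. Their algorithm runs in polynomial time given a membership oracle for $K$. They also show that an algorithm making $Q$ queries needs estimation complexity
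$$\Omega\big(d/(\varepsilon^2\log Q)\big),\tag{1}$$
even with VSTAT and for linear losses on the cube [FGV21, §3.2]. They leave the gap open. They further ask whether, at least for linear losses, $O(d/\varepsilon^2)$ can be achieved efficiently from a membership oracle [FGV21, §7, Question 4].

### 1.1 Overview of Results

The answer turns out to depend on how $K$ is presented. Table 1 summarizes our bounds.

| Access to $K$ | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| Known | VSTAT | $d/\varepsilon^2$ (Thm. 1.1) | $d/\varepsilon^2$ [FGV21] |
| Membership | VSTAT | $d^2/\varepsilon+d/\varepsilon^2$ (Thm. 1.2) | $d^2/\varepsilon+d/\varepsilon^2$ (Thm. 1.3 and (1)) |
| Membership | STAT | $d^2/\varepsilon^2$ [FGV21] | $d^2/\varepsilon^2$ (Thm. 1.3) |
| Known | STAT | $d^2/\varepsilon^2$ [FGV21] | $d^{1.06}/\varepsilon^2$ (Thm. 1.4) |

*Table 1: Estimation complexity up to logarithmic factors, for polynomially many queries and $\varepsilon\ge1/\mathrm{poly}(d)$. In every row the earlier bounds were $d^2/\varepsilon^2$ and $d/\varepsilon^2$.*

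### 1.2 Algorithms

For a known body, general convex losses cost only a factor $\log d$ more than the known bound for linear ones.

**Theorem 1.1.** *For every convex body $K\subset\mathbb R^d$ there is a deterministic algorithm that finds an $\varepsilon$-optimal point using $O(d^2\log d\,\log(1/\varepsilon))$ queries to $\mathrm{VSTAT}(O(d\log d/\varepsilon^2))$. If $K$ is a polytope given by its inequalities, a randomized version with success probability $2/3$ runs in polynomial time.*

A cutting-plane method only needs an affine *lower* bound on $F$. We obtain one by expanding the random subgradient in a suitable frame and deliberately overestimating each coefficient.

Such a frame cannot be found from a membership oracle. In that model we instead compute a vector that is nearly the mean subgradient of a slightly reweighted distribution. Since the losses are bounded, the reweighting barely changes the objective.

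**Theorem 1.2.** *Let $K$ be given by a membership oracle and let $L=\log(d/\varepsilon)$. A polynomial-time algorithm finds an $\varepsilon$-optimal point with probability at least $2/3$, using $O(d^4L^4)$ queries to*
$$\mathrm{VSTAT}\big(O(d^2L^2/\varepsilon+dL/\varepsilon^2)\big).$$

Up to logarithms, this improves the estimation complexity of [FGV21] by a factor $\min\{d,1/\varepsilon\}$, at the price of more queries.

### 1.3 Lower Bounds

An algorithm has *budget $Q$* if it makes at most $Q$ membership queries and at most $Q$ statistical queries. Each statistical query may itself be a procedure that makes up to $Q$ membership queries on each input. Computation is otherwise unrestricted.

In the next two theorems $c,C>0$ are absolute constants, $d$ is sufficiently large, $\varepsilon\le1/5$, and $\ln(Qd)\le c\sqrt d$. We write $B$ for the Euclidean unit ball.

**Theorem 1.3.** *Consider linear losses $f(x,w)=\langle x,w\rangle\in[-1,1]$ on origin-symmetric bodies $d^{-1/2}B\subseteq K\subseteq d^{1/2}B$ given by membership oracles. Suppose that an algorithm with budget $Q$ finds an $\varepsilon$-optimal point with probability $2/3$ on every such instance. According to whether it uses $\mathrm{VSTAT}(n)$ or $\mathrm{STAT}(\tau)$,*
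$$n\ge\frac{c\,d^2}{\varepsilon\ln^3(Qd)}\qquad\text{or}\qquad\tau\le\frac{C\varepsilon\ln^{3/2}(Qd)}{d}.$$

Thus Question 4 of [FGV21] has a negative answer. Our last theorem shows that VSTAT cannot be replaced by STAT in Theorem 1.1.

**Theorem 1.4.** *There are an explicit body $K\subset\mathbb R^d$ and a convex loss with values in $[-1,1]$ for which finding an $\varepsilon$-optimal point with probability $2/3$ from $Q$ queries to $\mathrm{STAT}(\tau)$ requires $\tau\le5\varepsilon\ln(Qd)/d^{0.53}$.*

As an application of Theorem 1.1, Section 6 obtains the optimal exponent in a dimension lower bound for convex relaxations of $k$-SAT.

### 1.4 Related work

To our knowledge, the bounds of [FGV21] for bounded convex losses had not been improved. Li, Nikolov, Razenshteyn and Waingarten [LNRW19] extended its mean estimation results to symmetric and Schatten norms. Risteski and Li [RL16] resolved the analogous gap for the weaker approximate value oracle. Feldman [Fel17a] used VSTAT to handle gradients of bounded variance. Our Lemma 2.1 is a one-sided form of his dyadic estimator and uses the square-root view of VSTAT from [Fel17b].

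The frames in Section 3 are the volumetric spanners of Hazan and Karnin [HK16]. The determinant argument for their existence follows Bhaskara, Mahabadi and Vakilian [BMV23]. Section 4 adapts the outlier removal of Blum, Frieze, Kannan and Vempala [BFKV98], with the near-linear threshold and volume potential of Dunagan and Vempala [DV04].

Hiding a spike on a ball is a classical device in oracle lower bounds [BGK+01]. Hidden-direction distributions yield quadratic SQ bounds in [DKS17], and Lemma 5.1 is a discrete relative of the hyperplane sampling theorem of Klartag and Regev [KR11]. Theorem 1.4 uses the fact that Hadamard-like systems have low-dimensional approximations in $L_1$. This phenomenon was shown by Malykhin [Mal22], building on Alman and Williams [AW17]. We prove the version we need directly.

## 2 Preliminaries

Throughout, $d\ge2$ and $\varepsilon\le1/2$. Unmarked norms are Euclidean, and unmarked expectations over $w$ refer to $D$. As in [FGV21], losses are subdifferentiable on $K$, and queries may use their values and a measurable choice of subgradients $\nabla f$. For running time statements we assume $R_0B\subseteq K\subseteq R_1B$. *Polynomial time* means a number of arithmetic operations and oracle calls polynomial in $d$, $1/\varepsilon$, $\log(R_1/R_0)$ and, for a polytope, the number of inequalities.

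**Statistical Queries.** Let $p=\mathbb E\phi$. Given $\phi:\mathcal W\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns $p$ up to error $\tau$. Given $\phi:\mathcal W\to[0,1]$, the oracle $\mathrm{VSTAT}(n)$ returns $p$ up to error
$$\max\{1/n,\sqrt{p(1-p)/n}\}.$$
The errors are adversarial. The respective estimation complexities are $1/\tau^2$ and $n$, and $\mathrm{VSTAT}(O(1/\tau^2))$ simulates $\mathrm{STAT}(\tau)$.

**Lemma 2.1.** *Let $Z:\mathcal W\to\mathbb R^m$ satisfy $\|Z\|\le T$ and $\mathbb E\|Z\|^2\le\sigma^2$ for known $0<\sigma\le T$. Put $J=1+\lceil\log_2(T\sqrt m/\sigma)\rceil$. From $2mJ$ non-adaptive queries to $\mathrm{VSTAT}(n)$ one can efficiently compute $\hat z$ such that $\hat z\ge\mathbb EZ$ coordinatewise and*
$$\|\hat z-\mathbb EZ\|\le10\sigma\sqrt{J/n}+32T\sqrt m/n.$$

*Proof.* Let $v$, clipped to be nonnegative, answer a query with mean $p$. Each of the bounds $|v-p|\le1/n$ and $|v-p|\le\sqrt{p/n}$ implies $|\sqrt v-\sqrt p|\le n^{-1/2}$. So the known interval
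$$\big[(\sqrt v-n^{-1/2})_+^2,\ (\sqrt v+n^{-1/2})^2\big]$$
contains $p$, and both endpoints are within $4\sqrt{p/n}+4/n$ of $p$.

Set $t_{-1}=0$ and $t_i=2^i\sigma/\sqrt m$ for $0\le i<J$. Then $t_{J-1}\ge T$ and $\sum_it_i\le4T$. A coordinate $Y$ of $Z$ decomposes as
$$Y=\sum_it_i(\phi_i^+-\phi_i^-),\qquad\phi_i^\pm=\frac{(\pm Y)_+}{t_i}\,\mathbf 1\{t_{i-1}<|Y|\le t_i\}.$$
The means $p_i^\pm=\mathbb E\phi_i^\pm$ satisfy $\sum_{i,\pm}t_i^2p_i^\pm\le t_0^2+2\mathbb EY^2$. Substitute upper endpoints for the $p_i^+$ and lower endpoints for the $p_i^-$. The result is at least $\mathbb EY$, and by Cauchy–Schwarz the excess is at most
$$4\sqrt{2J(t_0^2+2\mathbb EY^2)/n}+32T/n.$$
Taking the Euclidean norm over the coordinates gives the claim, since $4\sqrt6<10$. ∎

**Cutting planes.** Call $\tilde g$ an *$\eta$-subgradient at $x$ over $G$* if
$$F(y)\ge F(x)+\langle\tilde g,y-x\rangle-\eta\qquad\text{for all }y\in G.$$

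We use the following geometric result from [FGV21, §5.2 and §5.2.1]. Start from $G_0=K$ and let $G_t=\{y\in G_{t-1}:\langle\tilde g_t,y-x_t\rangle\le0\}$, where the nonzero vector $\tilde g_t$ may be chosen after $x_t$. One can choose $x_t$ and an origin-centered ellipsoid $\mathcal E_t$ so that
$$\mathcal E_t\subseteq G_{t-1}-x_t\subseteq2d\,\mathcal E_t,\qquad\operatorname{vol}G_t\le\tfrac23\operatorname{vol}G_{t-1}.\tag{2}$$
The exact centroid and a multiple of the inertial ellipsoid have these properties. Given a membership oracle, random walks achieve (2) for polynomially many rounds in polynomial time, with overall probability at least $2/3$.

**Lemma 2.2.** *Suppose that (2) holds and that each $\tilde g_t$ is an $(\varepsilon/4)$-subgradient at $x_t$ over $G_{t-1}$. Then $O(d\log(1/\varepsilon))$ rounds, with one additional query of tolerance $\varepsilon/4$ per round, give an $\varepsilon$-optimal point.*

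*Proof.* Let $x^*$ be a minimizer and $K'=x^*+(\varepsilon/8)(K-x^*)$. By convexity, $F\le F(x^*)+\varepsilon/4$ on $K'$. Run until $(2/3)^t<(\varepsilon/8)^d$ or $\tilde g_t=0$. In either case, some round $t$ has a point $y\in K'\cap G_{t-1}$ with $\langle\tilde g_t,y-x_t\rangle\ge0$. For this round, $F(x_t)\le F(x^*)+\varepsilon/2$. Estimate every $F(x_t)$ within $\varepsilon/4$ and return the point with the smallest estimate. ∎

## 3 Optimization over a Known Body

### 3.1 One-Sided Mean Estimation

For a symmetric body $W$, [FGV21] estimates the mean of a distribution on $W$ with error in $\eta W$, using estimation complexity $O(d/\eta^2)$. We show that with VSTAT symmetry is unnecessary. The origin may even lie on the boundary of $W$.

**Theorem 3.1.** *Let $W\subset\mathbb R^d$ be a known compact convex set containing $0$, let $g:\mathcal W\to W$, and let $0<\eta\le1$. Then $O(d\log d)$ non-adaptive queries to $\mathrm{VSTAT}(O(d\log d/\eta^2))$ give a vector $\tilde g$ with $\tilde g-\mathbb Eg\in\eta W$.*

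*Proof.* We may assume that $W$ spans $\mathbb R^d$. Choose $a_1,\dots,a_{2d}\in W$, with repetitions allowed, to maximize the determinant of $A=\sum_ja_ja_j^{\mathsf T}$.

For any $a_0\in W$, the matrix $A'=A+a_0a_0^{\mathsf T}$ has determinant $(1+a_0^{\mathsf T}A^{-1}a_0)\det A$. The $2d+1$ numbers $a_j^{\mathsf T}(A')^{-1}a_j$ sum to $d$, so one of them is at most $1/2$. Removing the corresponding vector leaves a determinant of at least $\frac12\det A'$. By maximality, $a_0^{\mathsf T}A^{-1}a_0\le1$.

Hence the coefficients $\lambda_j(a)=a_j^{\mathsf T}A^{-1}a$ satisfy
$$a=\sum_j\lambda_j(a)a_j,\qquad\|\lambda(a)\|^2=a^{\mathsf T}A^{-1}a\le1\qquad(a\in W).\tag{3}$$

Apply Lemma 2.1 to $Z=\lambda(g)$ with $T=\sigma=1$, so that $J=O(\log d)$. The error $\delta=\hat z-\mathbb EZ$ is coordinatewise nonnegative, and
$$\sum_j\delta_j\le\sqrt{2d}\,\|\delta\|\le10\sqrt{2dJ/n}+64d/n\le\eta$$
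for a suitable $n=O(d\log d/\eta^2)$. Output $\tilde g=\sum_j\hat z_ja_j$. Then $\tilde g-\mathbb Eg=\sum_j\delta_ja_j$, which lies in $\eta W$ because $W$ is convex and contains $0$. ∎

### 3.2 Proof of Theorem 1.1

Each center $x=x_t$ is an interior point of $K$. So the convex set
$$W=\{a:\langle a,y-x\rangle\le2\text{ for all }y\in K\}$$
is compact and contains $0$. It also contains $g(w)=\nabla f(x,w)$, since $\langle g(w),y-x\rangle\le f(y,w)-f(x,w)\le2$. Apply Theorem 3.1 with $\eta=\varepsilon/8$. For every $y\in K$,
$$F(y)-F(x)\ge\langle\mathbb Eg,y-x\rangle\ge\langle\tilde g,y-x\rangle-\varepsilon/4.$$
Lemma 2.2 now gives the stated bounds.

If $K=\{y:\langle b_i,y\rangle\le c_i\text{ for all }i\}$, then $W$ is the convex hull of the points $2b_i/(c_i-\langle b_i,x\rangle)$. By [BMV23, Theorem 3.6], one can select in polynomial time at most $3d$ points of a finite set such that every point of the set is a linear combination of them with coefficient norm at most $1$. The minimum-norm coefficients depend linearly on the point, so the bound extends to the convex hull. Use them in place of (3), together with the random-walk implementation of (2). ∎

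## 4 Optimization with a Membership Oracle

### 4.1 Mean Estimation up to Reweighting

**Theorem 4.1.** *Let $g:\mathcal W\to B$, $0<\eta\le1/2$ and $L=\log(d/\eta)$. A polynomial-time algorithm making $O(d^3L^3)$ queries to $\mathrm{VSTAT}(O(d^2L^2/\eta+dL/\eta^2))$ outputs a vector $\tilde g$ for which some function $\omega:\mathcal W\to[0,2]$ satisfies*
$$\mathbb E|\omega-1|\le\eta,\qquad\|\tilde g-\mathbb E[\omega g]\|\le\eta/d.$$

*Proof.* We first remove outliers and bring the remaining vectors into nearly isotropic position. Put
$$\rho=\eta/d,\qquad\beta=2d\ln(2/\rho^2)/\eta.$$
The algorithm maintains decreasing sets $A_t\subseteq\mathcal W$ and positive definite matrices $H_t$, starting from $A_0=\mathcal W$ and $H_0=2I$. For the analysis, define
$$S_t=\mathbb E[gg^{\mathsf T}\mathbf 1_{A_t}]+\rho^2I,$$
so that $\rho^2I\preceq S_{t+1}\preceq S_t\preceq2I$. Round $t=0,1,\dots$ has three steps.

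1. Set $A_{t+1}=\{w\in A_t:g(w)^{\mathsf T}H_t^{-1}g(w)\le\beta\}$ and $z_t=H_t^{-1/2}g\,\mathbf 1_{A_{t+1}}$.
2. Compute a symmetric matrix $\hat N_t$ within Frobenius distance $1/16$ of
$$N_t=\mathbb E[z_tz_t^{\mathsf T}]+\rho^2H_t^{-1}=H_t^{-1/2}S_{t+1}H_t^{-1/2}.$$
3. If $\hat N_t\succeq\frac3{16}I$, stop. Otherwise set $H_{t+1}=H_t^{1/2}(\hat N_t+I/16)H_t^{1/2}$.

**Accuracy of a round.** Suppose that $S_t\preceq H_t$, as holds for $t=0$. Then $N_t\preceq I$, so $\mathbb E\|z_t\|^2\le d$. Also $\|z_t\|^2\le\beta$. Thus Lemma 2.1 applies to $Z=z_tz_t^{\mathsf T}$ with $m=d^2$, $T=\beta$, $\sigma^2=\beta d$ and $J=O(L)$. After symmetrization, it implements Step 2 with $O(d^2L)$ queries to $\mathrm{VSTAT}(O(\beta dL))$. Step 3 then gives
$$S_{t+1}\preceq H_{t+1}\preceq S_{t+1}+H_t/8.\tag{4}$$
By induction, $S_t\preceq H_t\preceq3I$ in every round.

**Number of rounds.** Choose $\ell=O(L)$ with $3\cdot8^{-\ell}\le\rho^2/2$. Iterating (4) gives
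$$H_{t+\ell}\preceq\tfrac87S_t+\tfrac12\rho^2I\preceq2S_t.$$
Suppose that $\det S_{t+\ell+1}\ge\frac12\det S_t$. The eigenvalues of $S_t^{-1}S_{t+\ell+1}$ lie in $(0,1]$, so each is then at least $1/2$. This gives $N_{t+\ell}\succeq I/4$, and the algorithm stops. Hence, until termination, $\det S_t$ halves every $\ell+1$ rounds. It stays between $\rho^{2d}$ and $2^d$, so there are $O(dL^2)$ rounds.

**Discarded mass.** Using $-\ln s\ge1-s$ and then $S_t^{-1}\succeq H_t^{-1}$,
$$\ln\frac{\det S_t}{\det S_{t+1}}\ge\operatorname{tr}\big(S_t^{-1}(S_t-S_{t+1})\big)\ge\beta\Pr[A_t\setminus A_{t+1}].$$
Summing over the rounds shows that the final set $A$ satisfies $\Pr[A^c]\le d\ln(2/\rho^2)/\beta=\eta/2$.

**The estimate.** Let $H,z,N$ belong to the last round, so that $I/8\preceq N\preceq I$. Apply Lemma 2.1 to $z$, with $T=\sqrt\beta$ and $\sigma^2=d$, to obtain $\hat z$ with
$$\|\hat z-\mathbb Ez\|\le\tfrac18\min\{\eta/2,\beta^{-1/2}\}.$$
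Estimation complexity $O(dL(\eta^{-2}+\beta))$ suffices for this. The output is $\tilde g=H^{1/2}\hat z$.

It remains to exhibit $\omega$, which the algorithm does not need to know. Let
$$\theta=N^{-1}(\hat z-\mathbb Ez),\qquad\omega=(1+\langle\theta,z\rangle)\mathbf 1_A.$$
We have $\|\theta\|\le\min\{\eta/2,\beta^{-1/2}\}$. So $|\langle\theta,z\rangle|\le1$, which gives $0\le\omega\le2$. Moreover,
$$\mathbb E|\omega-1|\le\Pr[A^c]+\sqrt{\theta^{\mathsf T}N\theta}\le\eta.$$
Finally, $\hat z=\mathbb Ez+N\theta=\mathbb E[\omega z]+\rho^2H^{-1}\theta$. Multiplying by $H^{1/2}$ gives $\tilde g-\mathbb E[\omega g]=\rho^2H^{-1/2}\theta$. This vector has norm at most $\rho$, because $H\succeq\rho^2I$. ∎

### 4.2 Proof of Theorem 1.2

In round $t$ of the cutting-plane method, change coordinates so that $x_t=0$ and $\mathcal E_t=B$. By (2), $B\subseteq G_{t-1}\subseteq2dB$. The first inclusion implies $\|\nabla f(0,w)\|\le2$.

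Apply Theorem 4.1 to $g=\nabla f(0,\cdot)/2$ with $\eta=\varepsilon/24$. For $y\in G_{t-1}$,
$$\begin{aligned}\langle2\tilde g,y\rangle&\le\mathbb E\big[\omega\,\langle\nabla f(0,w),y\rangle\big]+4\eta\\&\le\mathbb E\big[\omega\,(f(y,w)-f(0,w))\big]+4\eta\\&\le F(y)-F(0)+6\eta.\end{aligned}$$
The second inequality uses $\omega\ge0$, and the third uses $|f|\le1$. So $2\tilde g$ is an $(\varepsilon/4)$-subgradient, and Lemma 2.2 completes the proof. ∎

## 5 Lower Bounds

For a function on a Boolean cube we write its Fourier expansion as $\phi(z)=\sum_S\hat\phi(S)z^S$, where $z^S=\prod_{i\in S}z_i$. Function norms refer to the uniform measure. We use the Bonami–Beckner inequality in the form
$$\|\phi\|_r^2\le\sum_S(r-1)^{|S|}\hat\phi(S)^2\qquad(r\ge2).$$

### 5.1 A Hidden Slice

Let $\Omega=\{z\in\{\pm1\}^d:\prod_iz_i=1\}$. All $u,z\in\Omega$ satisfy $\langle u,z\rangle\equiv d\pmod4$. Fix $k\equiv d\pmod4$ with $4\le k\le c_0\sqrt d$, where $c_0$ is a small absolute constant. For $u\in\Omega$, let $P_u$ be uniform on $\{z\in\Omega:\langle u,z\rangle=k\}$. By Stirling's formula, the density
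$$\alpha=2^{1-d}\binom d{(d+k)/2}$$
of this slice in $\Omega$ satisfies $1/\alpha=O(\sqrt d)$.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ with the following property. If $\phi:\Omega\to\mathbb R$ has variance $\sigma^2$ under the uniform distribution, then with probability at least $1-4e^{-k}$ over uniform $u\in\Omega$,*
$$|\mathbb E_{P_u}\phi-\mathbb E_\Omega\phi|\le C_0k^{3/2}\sigma/d.$$

*Proof.* Center $\phi$ and extend it by zero to the cube. Then $\hat\phi(\emptyset)=0$ and $\sum_S\hat\phi(S)^2\le\sigma^2$. For $u,z\in\Omega$, the congruence gives
$$\mathbf 1\{\langle u,z\rangle=k\}=\frac2\pi\int_{-\pi/4}^{\pi/4}e^{-\mathrm ik\theta}\prod_{l=1}^d(\cos\theta+\mathrm iu_lz_l\sin\theta)\,d\theta.$$
Therefore $\mathbb E_{P_u}\phi=\Phi(u):=\sum_Sb_{|S|}\hat\phi(S)u^S$, with real coefficients
$$b_j=\frac4{\pi\alpha}\int_{-\pi/4}^{\pi/4}e^{-\mathrm ik\theta}(\cos\theta)^d(\mathrm i\tan\theta)^j\,d\theta.$$
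On this interval, $\cos\theta\le e^{-\theta^2/2}$ and $|\tan\theta|\le\min\{1,2|\theta|\}$. For $j=1$ only the sine part of $e^{-\mathrm ik\theta}$ contributes, and $|\sin k\theta|\le k|\theta|$. The Gaussian moment bounds now give, for an absolute constant $C_1$,
$$|b_1|\le C_1k/d,\qquad|b_j|\le(C_1j'/d)^{j'/2}\quad\text{with }j'=\min\{j,k\}.$$

Choose $c_0$ so that $C_1k^2/d\le e^{-4}$, and split $\Phi=\Phi_{\le k}+\Phi_{>k}$ by degree. For $2\le j\le k$,
$$k^{j/2}|b_j|\le(C_1jk/d)\,2^{2-j}\le2C_1k/d.$$
So the Bonami–Beckner inequality gives $\|\Phi_{\le k}\|_k\le C_1k^{3/2}\sigma/d$. Parseval's identity gives
$$\|\Phi_{>k}\|_2\le(C_1k/d)^{k/2}\sigma\le e^{-k}C_1k\sigma/d.$$
By Markov's inequality for the $k$th and second moments, $|\Phi(u)|\le(e+1)C_1k^{3/2}\sigma/d$ outside a $2e^{-k}$ fraction of the cube. Conditioning on $u\in\Omega$ at most doubles this fraction. ∎

### 5.2 Proof of Theorem 1.3

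The hard body looks like a ball to the membership oracle. It has a hidden spike, where the optimum lies, and hidden facets, which allow the data vectors to be long.

**The instance.** Let $k$ be the least integer with $k\ge100\ln(Qd)$ and $k\equiv d\pmod4$. Put $M=d^5$ and $p=3\varepsilon$. Draw $u$ uniformly from $\Omega$, and then draw $z_1,\dots,z_M$ independently from $P_u$. With $w_i=z_i/\sqrt k$, define
$$K=\operatorname{conv}\big(B\cup\{\pm u/\sqrt k\}\big)\cap\{x:|\langle x,w_i\rangle|\le1\text{ for all }i\},$$
$$D=(1-p)\delta_0+\frac pM\sum_i\delta_{w_i}.$$
The losses lie in $[-1,1]$, and $\sqrt{k/d}\,B\subseteq K\subseteq\sqrt{d/k}\,B$. Since $\langle u/\sqrt k,w_i\rangle=1$ for all $i$, the point $-u/\sqrt k$ belongs to $K$ and has objective value $-p$.

**A reference run.** Fix the algorithm's coins. Let $B_w=\{x\in B:|\langle x,w\rangle|\le1\}$. For a query procedure $\phi$, let $\phi_0(w)$ be its value on input $w$ when its membership calls are answered according to $B_w$. Let $D_0$ have mass $1-p$ at $0$ and be otherwise uniform on $\Omega/\sqrt k$.

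In the reference run, direct membership queries are answered according to $B$, and a statistical query $\phi$ is answered by $\mathbb E_{D_0}\phi_0$. This run does not depend on the instance. We show that with probability $1-o(1)$, as $d\to\infty$, all its answers are valid for $(K,D)$ and its output is wrong.

**Membership answers.** Call a point $x$ *plain* if one of the following holds:

- $\|x\|\le1$ and $|\langle x,w_j\rangle|\le1/2$ for all $j$;
- $\|x\|>1$ and $|\langle x,u\rangle|\le\sqrt k\,\|x\|$.

Define *$i$-plain* in the same way, but exempt the index $j=i$. In the second case the functional $\langle x/\|x\|,\cdot\rangle$ is at most $1$ on $K$, so $x\notin K$. Consequently $K$ agrees with $B$ on plain points, and with $B_{w_i}$ on $i$-plain points.

Each of $u,z_1,\dots,z_M$ has density at most $2/\alpha=O(\sqrt d)$ with respect to the uniform measure on the cube. Conditionally on $z_i$, this remains true of $u$ and of each $z_j$ with $j\ne i$. By Hoeffding's inequality, a fixed point fails to be plain with probability $O(M\sqrt d\,e^{-k/8})$. The same bound holds for the probability that a point determined by $z_i$ fails to be $i$-plain.

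The direct membership queries, the output, and the calls made in computing $\phi_0(0)$ are fixed points. The calls made in computing $\phi_0(w_i)$ are determined by $z_i$. The total probability that one of the former is not plain, or one of the latter is not $i$-plain, is
$$O(Q^2M^2\sqrt d\,e^{-k/8})=o(1).$$
Outside this event the direct membership answers are correct. Moreover, every query procedure, run with the true oracle for $K$, agrees with $\phi_0$ on the support of $D$.

**Statistical answers.** Let $\gamma=C_0k^{3/2}/d$, which lies in $[1/d,1]$ for large $d$. Fix a query of the reference run, and let $\sigma^2$ be the variance of $\phi_0$ on $\Omega/\sqrt k$. Write $v=\mathbb E_{D_0}\phi_0$, $\mu=\mathbb E_D\phi_0$ and $\Delta=|v-\mu|$. Lemma 5.1, followed by Hoeffding's inequality conditionally on $u$, gives
$$\Delta\le p(\gamma\sigma+\gamma^2)\tag{5}$$
except with probability $4e^{-k}+2e^{-d/2}$. So (5) holds for all queries with probability $1-o(1)$.

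For STAT we have $\sigma\le1$, so the answers are valid whenever $\tau\ge2p\gamma$.

For VSTAT put $\xi=p\gamma^2$. Since $\phi_0$ takes values in $[0,1]$,
$$p\sigma^2\le\operatorname{Var}_{D_0}\phi_0\le v(1-v)\le\mu(1-\mu)+\Delta.$$
Substituting in (5) and using $\sqrt{\xi\Delta}\le(\xi+\Delta)/2$ gives
$$\Delta\le2\sqrt{\xi\mu(1-\mu)}+3\xi\le\max\big\{16\xi,\sqrt{16\xi\mu(1-\mu)}\big\}.$$
So the answers are valid whenever $n\le1/(16p\gamma^2)$.

**The output.** A plain point either lies outside $K$ or has objective value at least $-p/2$. As $\min_KF\le-p$ and $p/2>\varepsilon$, it is not $\varepsilon$-optimal.

Let the statistical oracle give the reference answer whenever that answer is valid, and the true mean otherwise. If $\tau\ge2p\gamma$, respectively $n\le1/(16p\gamma^2)$, the success probability averaged over coins and instances is $o(1)$. Hence it is below $2/3$ on some instance. Substituting $p=3\varepsilon$ and $k=O(\ln(Qd))$ proves the theorem. ∎

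### 5.3 Proof of Theorem 1.4

**The instance.** Let $k$ be the largest odd integer with $2^{1.882k}\le d$, and put $s=2^k$. For large $d$ we have $s\ge d^{0.53}$. Let $\mathcal P$ be the set of multilinear polynomials of degree at most $0.3k$ that are nonnegative on $\{\pm1\}^k$ and have mean at most $1.1$. The binary entropy of $0.3$ is below $0.882$, so $\mathcal P$ is a convex body of dimension at most $2^{0.882k}$.

Take $K=\mathcal P^s$, padded with a cube of unused coordinates to reach dimension $d$. A sample is either a null symbol, with loss $0$, or a pair $(j,z)\in[s]\times\{\pm1\}^k$, with loss
$$f(x,(j,z))=1-\min\{x_j(z),2\}.$$
This loss is convex in $x$ and takes values in $[-1,1]$.

**A polynomial approximation.** Define
$$a(z)=\cos\Big(\frac\pi8\sum_iz_i\Big),\qquad\psi(z)=\cos\Big(\frac\pi4\sum_iz_i\Big)=2a(z)^2-1.$$
Since $k$ is odd, $\psi^2=1/2$ everywhere. The Fourier coefficient of $\cos(\theta\sum_iz_i)$ at $S$ has magnitude at most $|\cos\theta|^{k-|S|}|\sin\theta|^{|S|}$. In particular, $|\hat\psi(S)|\le2^{-k/2}$ for all $S$.

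Let $A$ be the part of $a$ of degree at most $0.15k$. Since $\sin^2(\pi/8)<0.147$,
$$\|a-A\|_2^2\le\Pr\big[\mathrm{Bin}(k,\sin^2(\pi/8))>0.15k\big]=o(1).$$
The nonnegative polynomial $P=2A^2$ therefore satisfies
$$\|P-(1+\psi)\|_1\le2\|A-a\|_2\|A+a\|_2=o(1).\tag{6}$$
Thus $P\in\mathcal P$ for large $d$.

**The distributions.** Put $p=5\varepsilon$ and $\psi_0=\psi-\mathbb E\psi$, so that $|\psi_0|\le1$. Under $D_0$, the sample is null with probability $1-p$ and is otherwise a uniform pair. Its objective is at least $-0.1p$ throughout $K$.

Draw $u_1,\dots,u_s$ independently and uniformly from $\{\pm1\}^k$. Define $D_u$ like $D_0$, except that given $j$, the point $z$ has density $1+\psi_0(u_jz)$. Here $u_jz$ is the coordinatewise product. By (6), the feasible point with $x_j(z)=P(u_jz)$ has objective value
$$p\big(1-\mathbb E(1+\psi)^2+o(1)\big)=p\big(-\tfrac12+o(1)\big)$$
under $D_u$.

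**Indistinguishability.** Fix a query $\phi$ with values in $[-1,1]$, and write $\phi_j=\phi(j,\cdot)$. Then
$$\mathbb E_{D_u}\phi-\mathbb E_{D_0}\phi=\frac ps\sum_jX_j,\qquad X_j=\mathbb E_z[\phi_j(z)\psi_0(u_jz)]=\sum_{S\ne\emptyset}\hat\phi_j(S)\hat\psi(S)u_j^S.$$
The $X_j$ are independent and centered, with $|X_j|\le1$ and $\operatorname{Var}X_j\le1/s$. Bernstein's inequality gives $\Pr[|\sum_jX_j|>t]\le2e^{-t}$ for $t\ge6$.

Fix the algorithm's coins and run it with exact answers for $D_0$, obtaining an output $\hat x\in K$. Apply the last bound with $t=\ln(Qd)$ to its queries and to $f(\hat x,\cdot)$. With probability at least $1-4/d$, all these expectations change by at most $pt/s$ when $D_0$ is replaced by $D_u$.

If $\tau\ge pt/s$, the run is then valid for $D_u$. Since $t/s=o(1)$, its output has value at least $-0.2p$, whereas the optimum is at most $-0.45p$. The difference exceeds $\varepsilon$. Averaging over the coins shows that a successful algorithm needs
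$$\tau<pt/s\le5\varepsilon\ln(Qd)/d^{0.53}.\qquad∎$$

## 6 Application to Convex Relaxations

SQ algorithms yield lower bounds on the dimension of convex relaxations [FPV18, FGV21]. This argument ignores running time, so Theorem 1.1 can be used in it. Fix $k\ge3$, and let $U$ be the uniform distribution on $k$-clauses over $m$ variables.

**Corollary 6.1.** *Suppose that each $k$-clause $C$ is mapped to a convex function $f_C:K\to[-1,1]$ on a convex body $K\subset\mathbb R^d$. Assume that $\min_K\mathbb E_{C\sim D}f_C\le0$ whenever the support of $D$ is satisfiable, and that $\min_K\mathbb E_{C\sim U}f_C>\varepsilon$. Then $d=\tilde\Omega(\varepsilon^2m^k)$.*

*Proof.* We may assume that $d\le m^k$ and $\varepsilon\ge m^{-k/2}$. Run Theorem 1.1 with error $\varepsilon/4$, and estimate the objective at its output within $\varepsilon/4$. This distinguishes $U$ from all distributions with satisfiable support, using $\mathrm{poly}(m)$ queries to $\mathrm{VSTAT}(O(d\log d/\varepsilon^2))$. By [FPV18], as restated in [FGV21, §6.1], this task requires $\Omega(t)$ queries to $\mathrm{VSTAT}(m^k/(\log t)^k)$. Take $t$ to be a sufficiently large polynomial in $m$. ∎

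The corresponding bound in [FGV21] is $\tilde\Omega(\varepsilon m^{k/2})$. The exponent $k$ is optimal. Indeed, let $K$ be the convex hull, over all assignments, of the indicator vectors of violated clauses, and let $f_C$ be the coordinate indexed by $C$. This relaxation has dimension $O(m^k)$ and works for every $\varepsilon<2^{-k}$.

## 7 Conclusions

For bounded convex losses, we have determined the estimation complexity up to logarithmic factors with VSTAT under both kinds of access to $K$, and with STAT under membership access. With VSTAT, the quadratic dependence on $d$ comes from limited access to the body and is already present for linear losses. The following questions remain.

1. What is the optimal STAT tolerance for a known body? We show only that its exponent in $d$ lies between $0.53$ and $1$.
2. Can the factor $\log d$ in the estimation complexity of Theorem 1.1 be removed?
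3. Can the estimation complexity of Theorem 1.2 be attained with $\tilde O(d^2)$ queries?
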